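# ON MINIMAX RATES IN THE RANDOM-DESIGN MODEL WITH MUTUALLY DEPENDENT PREDICTORS AND ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pointwise estimation of an $s$-smooth regression function $g$ in the model $Y_t=g(X_t)+G(Z_t,X_t)$ of Mielniczuk and Wu (2004). The predictors $X_t$ and the latent variables $Z_t$ are centered linear processes with possibly dependent innovations. Their coefficients are bounded by multiples of $i^{-\beta_X}$ and $i^{-\beta_Z}$, where $1/2<\beta_X,\beta_Z<1$. We assume that the innovations are sub-exponential with a smooth density, and that $G$ is $s$-smooth in the predictor and grows at most linearly in the latent variable. We prove that the minimax rate in probability is
$$n^{-s/(2s+1)}+n^{1/2-\beta_Z}+n^{-(2\beta_X-1)(2\beta_Z+1)/(4\beta_X+2)}.$$
If the coefficients of the predictors are also bounded below by a positive multiple of $i^{-\beta_X}$ from a fixed lag on, the last term becomes $n^{1-2\beta_X}$. One estimator, which uses neither $\beta_X$ nor $\beta_Z$, attains both rates. For $\beta_X<\beta_Z$ this shows exactly how far the term $n^{1/2-\beta_X}$ in the error of the Nadaraya–Watson estimate can be reduced.

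*Key words and phrases:* Control variate, linear process, long-range dependence, minimax lower bound, periodogram, random-design regression.

## 1. Introduction

Suppose that we observe $(Y_t,X_t)$, $t=1,\dots,n$, where
$$Y_t=g(X_t)+G(Z_t,X_t),\qquad Z_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},\qquad X_t=\sum_{i=0}^\infty c_i\eta_{t-i}.\tag{1}$$
Here $\mathbb E(G(Z_t,X_t)|X_t)=0$, $a_0=c_0=1$, and the pairs $(\varepsilon_i,\eta_i)$ are i.i.d. with mean zero. The two coordinates of a pair may be dependent. We want to estimate $g(x)=\mathbb E(Y_t|X_t=x)$ at a given point $x$.

Mielniczuk and Wu (2004), extending Csörgő and Mielniczuk (2000), found limit laws for the Nadaraya–Watson estimate in this model. Let $a_i$ and $c_i$ decay as $i^{-\beta_Z}$ and $i^{-\beta_X}$, with exponents in $(1/2,1)$, and put
$$h_Z=\beta_Z-\tfrac12,\qquad h_X=\beta_X-\tfrac12,\qquad \delta_Z=n^{-h_Z},\qquad \delta_X=n^{-h_X}.$$
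In the nondegenerate case, their Theorem 2 gives an error of the order of the largest of $(nb)^{-1/2}$, $\delta_Z$ and $\delta_X$, where $b$ is the bandwidth. The term $\delta_X$ comes from the dependence between the two innovation sequences. We ask how much of it is forced by the model and how much is due to the estimate.

Minimax results for long-memory errors and i.i.d. predictors were obtained by Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009). In particular, Yang showed that for additive Gaussian errors and integrated loss, the price of dependence is the error of estimating a mean, which here is $\delta_Z$. Kulik and Lorek (2011) showed that long memory of Gaussian predictors does not affect the leading terms of the integrated risk when the errors are additive and independent of the predictors. Caron Parte, Dedecker and Michel (2026) give upper bounds for very general designs, with Gaussian errors that are centered given the *whole* design. In (1) an error is centered only given the current predictor. We know of no earlier minimax result for $g$ in this situation.

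Let $\delta_0=n^{-s/(2s+1)}$ be the usual rate for smoothness $s$, and let
$$\tau_n=n^{-h_X(1+h_Z)/(1+h_X)}.$$
Under the regularity conditions of Section 2 we prove the following.

| Innovations $\varepsilon_i,\eta_i$ | Mean of $X_t$ | Bounds on $i^{\beta_X}c_i$ | Minimax rate |
|---|---|---|---|
| possibly dependent | zero | in absolute value | $\delta_0+\delta_Z+\tau_n$ |
| possibly dependent | zero | also positive from below | $\delta_0+\delta_Z+\delta_X^2$ |
| independent | zero | either | $\delta_0+\delta_Z$ |
| possibly dependent | unknown | either | $\delta_0+\delta_Z+\delta_X$ |

The first two rows are the main results, and the other two are included for comparison. When $\beta_X<\beta_Z$, the term $\tau_n$ lies strictly between $\delta_X^2+\delta_Z$ and $\delta_X$ in order of magnitude. Its exponent involves both memory parameters, and it cannot be avoided even if the law of the process $(X_t)$ is known.

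Our estimator uses the sample mean of the predictors as a control variate. Cancellation of a leading long-memory term by the sample mean is familiar from empirical processes with estimated location; see Koul and Surgailis (2010). The difficulty here is that the coefficient of the sample mean depends on the latent variables. We estimate it at a single Fourier frequency chosen from the data, which is a variant of the narrow-band regression of Robinson (1994). The analysis combines the martingale decomposition of Mielniczuk and Wu (2004) with the expansion method of Ho and Hsing (1996, 1997) and Wu (2003). Lower bounds based on changing a process at low frequencies were used for the memory parameter by Giraitis, Robinson and Samarov (1997).

Section 2 introduces the classes of models and the estimator. Section 3 describes the least favourable examples and states the theorems, which are proved in Section 4.

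## 2. Definitions and assumptions

We write $\|\cdot\|_q$ for the $\mathcal L^q$-norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm. Let $\mathcal F_t=\sigma(\varepsilon_i,\eta_i:i\le t)$ and $\mathcal P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. Put $W_t=(Z_t',X_t')=(Z_t-\varepsilon_t,X_t-\eta_t)$. The densities of $(\varepsilon_0,\eta_0)$, $(Z_t,X_t)$ and $X_t$ are $f_1$, $f_\infty$ and $f$.

Put $F(z,y)=g(y)+G(z,y)$. A model is specified by $F$, $f_1$, $(a_i)$ and $(c_i)$, and then $g(y)=\int F(z,y)f_\infty(z,y)\,dz/f(y)$.

Fix $x\in\mathbb R$, an integer $s\ge1$, exponents $\beta_X,\beta_Z\in(1/2,1)$ and $L\ge1$. Let $p=\lceil 1/(2h_X)\rceil$. We use the following conditions.

$\mathcal A_1$: $\|\varepsilon_0\|_q+\|\eta_0\|_q\le Lq$ for $q\ge2$. The partial derivatives of $f_1(z,y)$ of orders $0,\dots,p+s+1$ are continuous and bounded in absolute value by $L(1+|z|)^{-4}$.

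$\mathcal A_2$: $f(x)\ge1/L$. The function $F$ is Borel, and on $[x-1,x+1]$ each $F(z,\cdot)$ has $s$ continuous derivatives, with $|\partial_y^kF(z,y)|\le L(1+|z|)$ for $0\le k\le s$.

$\mathcal A_3$: $|a_i|\le L(i+1)^{-\beta_Z}$ and $|c_i|\le L(i+1)^{-\beta_X}$ for all $i$, and $\|Z_t\|\le L$.

$\mathcal A_4$: $c_i\ge L^{-1}(i+1)^{-\beta_X}$ for $i\ge L$.

Let $\mathcal M$ be the class of models satisfying $\mathcal A_1$–$\mathcal A_3$, and let $\mathcal M_0$ be the subclass satisfying $\mathcal A_4$.

Conditions $\mathcal A_1$ and $\mathcal A_2$ require more moments and smoothness than Mielniczuk and Wu (2004) do. This restricts our upper bounds and strengthens our lower bounds. Condition $\mathcal A_3$ only limits the strength of dependence. It allows short memory, oscillating coefficients, and memory that appears only at remote lags. Condition $\mathcal A_4$ makes $i^{-\beta_X}$ the exact order of $c_i$.

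Throughout, $C$ denotes constants that do not depend on $n$, on running indices or on the model in the class. The symbols $O$ and $O_P$ are uniform in the same sense. An estimator *attains* $\psi_n$ on a class if its error is $O_P(\psi_n)$ uniformly over that class. We call $\psi_n$ the *minimax rate* if some estimator attains it and, for some $\kappa>0$,
$$\liminf_{n\to\infty}\ \inf_{g_n^*}\ \sup\ \mathbb P\big(|g_n^*-g(x)|\ge\kappa\psi_n\big)\ge\tfrac14.\tag{2}$$
The infimum is over all estimators and the supremum is over the class.

Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_b=b^{-1}K(\cdot/b)$ and $b_n=n^{-1/(2s+1)}$. For $\phi\in\{F,\,1,\,F-g(x)\}$ and $0\le l\le p$ define
$$\xi_t^b=K_b(x-X_t)\phi(Z_t,X_t),\qquad \nu_l(y)=(-1)^l\int\phi(z,y)\,\partial_y^lf_\infty(z,y)\,dz,\qquad \nu_{l,b}=K_b\star\nu_l(x).$$
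Thus $\nu_0=gf$ for $\phi=F$, and $\nu_0=f$ for $\phi=1$.

We have $f_\infty(z,y)=\mathbb Ef_1(z-Z_t',y-X_t')$ and $1+|z|\le(1+|z-Z_t'|)(1+|Z_t'|)$. Hence each $\nu_l$ and its first $s$ derivatives are bounded by $C$ on $[x-1,x+1]$, and
$$\nu_{l,b}=\nu_l(x)+O(b^s),\qquad 0<b\le1.\tag{3}$$
The same computation gives $|\nu_1(x)|\le L^2(1+L)\le2L^3$ for $\phi\in\{F,1\}$.

For a sequence $(V_t)$, let
$$d_j(V)=n^{-1}\sum_{t=1}^nV_te^{\mathrm it\omega_j},\qquad \omega_j=2\pi j/n,\quad 0\le j<n.$$
The Nadaraya–Watson estimate $\hat g_n$ is the ratio of the values of $d_0(\xi^{b_n})$ for $\phi=F$ and $\phi=1$. We modify it in three steps.

1. Put $\ell_n=\exp\sqrt{\log n}$, $w_1=1$, and $w_j=1/\ell_n$ for $1<j<n$. Let $\hat D=\max_{1\le j<n}w_j|d_j(X)|$, and let $J$ be the smallest maximizer.
2. Let $\hat b$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $(n\hat D^2)^{-1/(2s+1)}$. Let $\hat\nu_1$ be the point of $[-2L^3,2L^3]$ nearest to the complex number $d_J(\xi^{\hat b})/d_J(X)$.
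3. Put $\tilde\nu=d_0(\xi^{b_n})-\hat\nu_1d_0(X)$. The estimator $\tilde g_n$ is the ratio of the values of $\tilde\nu$ for $\phi=F$ and $\phi=1$.

Ratios with zero denominator are set to zero. Note that $\tilde g_n$ uses only the data, $x$, $s$, $L$ and $K$.

## 3. Results

We begin with the approximation behind the upper bounds. Write $V\preceq u$ if $\|V\|_q\le Cq^Cu$ for all $q\ge2$. Let
$$r(k)=\sum_ic_ic_{i+|k|},\qquad m_{j,l}=n^{-2}\sum_{t,u=1}^nr(t-u)^le^{\mathrm i(t-u)\omega_j}.$$
The numbers $m_{j,l}$ are nonnegative, and $\|d_j(X)\|^2=m_{j,1}\mathbb E\eta_0^2$.

**Proposition 1.** *Assume $\mathcal A_1$–$\mathcal A_3$. For $b_n/2\le b\le1$ and $0\le j<n$,*
$$d_j(\xi^b)=\nu_{0,b}\mathbf 1_{\{j=0\}}+\nu_{1,b}\,d_j(X)+\Delta_{j,b},$$
*where*
$$\Delta_{j,b}\preceq(nb)^{-1/2}+\delta_Z+\sum_{l=2}^p|\nu_{l,b}|\,m_{j,l}^{1/2}.$$

The coefficient $\nu_{1,b}$ is the same at all frequencies. It can therefore be learned at some $j\ne0$ and used at $j=0$.

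### 3.1 Some examples

The lower bounds come from Gaussian models. Let $\eta_i,\zeta_i$ be independent standard normal variables, and put $\varepsilon_i=\zeta_i+\rho\eta_i$ with $\rho\in\{0,1\}$. Let $a^\circ$ and $c^\circ$ be the coefficient sequences of $(1-z)^{\beta_Z-1}$ and $(1-z)^{\beta_X-1}$. They are positive, and $i^{\beta_Z}a_i^\circ$ and $i^{\beta_X}c_i^\circ$ have positive limits. We always take $a=a^\circ$ and put $V_t=\sum a_i^\circ\zeta_{t-i}$.

For an integer $N\ge1$, let
$$e_i^N=N^{-\beta_X}\big(1-|i/N-2|\big)_+,\qquad S_t^N=\sum_ie_i^N\eta_{t-i}.$$
The sequence $e^N$ is supported on $N<i<3N$, and $0\le e_i^N\le Cc_i^\circ$. Direct summation gives
$$\|S_t^N\|\asymp N^{-h_X},\quad \|S_t^N-S_{t-1}^N\|\le CN^{-1-h_X},\quad \sum c_i^\circ e_i^N\asymp N^{-2h_X},\quad \sum a_i^\circ e_i^N\le CN^{-h_X-h_Z}.\tag{4}$$
Below, $\kappa\in(0,1)$ is a small constant.

**Example 1.** Let $\rho=0$, $c=c^\circ$ and $F(z,y)=g(y)+z$. The function $g$ is $0$, or $\kappa\delta_Z$, or $\kappa b_n^s\chi((\cdot-x)/b_n)$, where $\chi$ is a fixed smooth function supported on $[-1,1]$ with $\chi(0)=1$. These standard alternatives account for $\delta_Z$ and $\delta_0$.

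**Example 2.** Let $\beta_X<\beta_Z$ and $N=\lceil n^{(1+h_Z)/(1+h_X)}\rceil$. Take $c=a^\circ+\kappa e^N$ and $F(z,y)=\alpha+z-\rho y$, with $\alpha\in[0,1]$ and $\rho\in\{0,1\}$ unknown. Put $S_t=\kappa S_t^N$. Then $Z_t=V_t+\rho(X_t-S_t)$, so by (4),
$$Y_t=\alpha+V_t-\rho S_t,\qquad g(x)=\alpha-\rho x\,\frac{\operatorname{Cov}(S_t,X_t)}{\operatorname{Var}X_t}=\alpha+O(\tau_n^2).\tag{5}$$
The component $S_t$ has size $N^{-h_X}\asymp\tau_n$. During the observation period it moves by only about $nN^{-1-h_X}\asymp\delta_Z$. This movement is hidden by $(V_t)$, so $\rho S_t$ cannot be separated from $\alpha$.

**Example 3.** Let $\beta_X<\beta_Z$ and $\rho=1$. Take $F(z,y)=z$ if $x\ne0$, and $F(z,y)=\cos z$ if $x=0$. Let $c$ range over
$$\mathcal E=\Big\{c^\circ+\sum_N\theta_Ne^N:\ \theta_N\ge0,\ \sum_N\theta_N\le\kappa\Big\}.$$
For $c\in\mathcal E$ we have $0\le c_i/c_i^\circ-1\le C\sum_{N>i/3}\theta_N\to0$. A change in $\theta_n$ is hard to detect from $n$ observations. It nevertheless changes $\operatorname{Var}X_t$, and with it $g(x)$, by a multiple of $\delta_X^2$.

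There is $L_0=L_0(x,s,\beta_X,\beta_Z)$ such that, for $L\ge L_0$, Examples 1 and 3 lie in $\mathcal M_0$ and Example 2 lies in $\mathcal M$. Indeed, $f_1$ is one of two nondegenerate Gaussian densities, the bounds on $F$ and on the coefficients hold by construction, and $1\le\operatorname{Var}X_t\le C$.

### 3.2 Minimax theorems

**Theorem 1.** *Let $L\ge L_0$. The minimax rate on $\mathcal M$ is $\delta_0+\delta_Z+\tau_n$, and $\tilde g_n$ attains it. The lower bound remains true for Gaussian innovations and for estimators that know $(a_i)$, $(c_i)$ and the law of $\eta_0$.*

**Theorem 2.** *Let $L\ge L_0$.*

*(a) The minimax rate on $\mathcal M_0$ is $\delta_0+\delta_Z+\delta_X^2$, and the same estimator $\tilde g_n$ attains it.*

*(b) Let $\beta_X<\beta_Z$ and $0<u_n=o(\delta_X^2)$. For every sequence of estimators $g_n^*$ there is a Gaussian model in $\mathcal M_0$, not depending on $n$, in which $i^{\beta_Z}a_i$ and $i^{\beta_X}c_i$ have positive limits and*
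$$\limsup_{n\to\infty}\mathbb P\big(|g_n^*-g(x)|\ge u_n\big)\ge\tfrac14.$$
*This holds even if the estimators know $F$ and observe $Z_1,\dots,Z_n$.*

If $\beta_Z\le\beta_X$, both rates reduce to $\delta_0+\delta_Z$. The long-memory rate in parts (a) and (c) of Theorem 2 of Mielniczuk and Wu (2004) therefore cannot be improved uniformly over these classes.

If $h_X<\min\{h_Z,s/(2s+1)\}$, the rate $\delta_X$ in their part (b) is improved by a power of $n$. For instance, let $s=2$, $\beta_X=0.7$ and $\beta_Z=0.9$. Then $\delta_X=n^{-1/5}$, whereas the minimax rate is $n^{-7/30}$ on $\mathcal M$ and $n^{-2/5}$ on $\mathcal M_0$. The last is the rate for independent data.

The inequality $\beta_Z<2\beta_X-1/2$ appears in their Theorem 3(a), where it makes a remainder negligible. It is equivalent to $\delta_X^2=o(\delta_Z)$. Our Theorem 2 shows that the same threshold separates the two long-memory terms of the minimax rate on $\mathcal M_0$.

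We close this section with the two comparison cases.

**Proposition 2.** *Let $L\ge L_0$, and start from either $\mathcal M$ or $\mathcal M_0$.*

*(a) If $\varepsilon_0$ and $\eta_0$ are required to be independent, the minimax rate is $\delta_0+\delta_Z$.*

*(b) If instead the class is enlarged by allowing $X_t=\vartheta+\sum c_i\eta_{t-i}$ with unknown $|\vartheta|\le1$, the minimax rate is $\delta_0+\delta_Z+\delta_X$.*

*In both cases $\hat g_n$ attains the rate.*

## 4. Auxiliary lemmas and proofs

We use three known inequalities. For real martingale differences $(M_t)$ and $q\ge2$,
$$\Big\|\sum M_t\Big\|_q^2\le(q-1)\sum\|M_t\|_q^2\tag{6}$$
by Rio (2009), and
$$\Big\|\sum M_t\Big\|_q\le Cq\Big\{\Big\|\Big(\sum\mathbb E(M_t^2|\mathcal F_{t-1})\Big)^{1/2}\Big\|_q+\big\|\max_t|M_t|\big\|_q\Big\}\tag{7}$$
by Hitczenko (1990). We apply these separately to real and imaginary parts. Finally, a finite linear combination of independent variables with densities bounded by $L$, whose squared coefficients sum to one, has a density bounded by $\sqrt2L$ (Rudelson and Vershynin (2015, Theorem 1.2)).

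The relation $\preceq$ is preserved by sums and products of a bounded number of terms, and by conditional expectations. By (6), $Z_t\preceq1$ and $Z_t'\preceq1$.

**Proof of Proposition 1.** We have $\mathbb E(\xi_t^b|\mathcal F_{t-1})=H(W_t)$, where
$$H(u,v)=\iint K_b(x-y)\phi(z,y)f_1(z-u,y-v)\,dz\,dy.$$
The partial derivatives of $H$ of orders $0,\dots,p+2$ are bounded by $C(1+|u|)$, uniformly in $b$. Also, $\mathbb E\,\partial_v^kH(W_t)=\nu_{k,b}$ for $k\le p$.

Note that $\xi_t^b\preceq1/b$ and $\mathbb E((\xi_t^b)^2|\mathcal F_{t-1})\le Cb^{-1}(1+|Z_t'|)^2$. Applying (7) with $q\ge4$ and using $b\ge n^{-1/3}/2$, we get
$$d_j\big(\xi^b-H(W)\big)\preceq(nb)^{-1/2}+n^{-3/4}b^{-1}\le C(nb)^{-1/2}.\tag{8}$$

Next we expand $H(W_t)$ by the method of Ho and Hsing (1996). Fix $t$. For $i\ge1$ put $\mathbb E_i=\mathbb E(\cdot|\mathcal F_{t-i})$ and $H_{k,i}=\mathbb E_i\partial_v^kH(W_t)$. Let $W^*=W_t-(a_i\varepsilon_{t-i},c_i\eta_{t-i})$. For $k\le p$, Taylor's formula gives
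$$\partial_v^kH(W_t)-\partial_v^kH(W^*)-c_i\eta_{t-i}\,\partial_v^{k+1}H(W^*)\preceq|a_i|+c_i^2,$$
$$\partial_v^{k+1}H(W_t)-\partial_v^{k+1}H(W^*)\preceq|a_i|+|c_i|.$$
The operators $\mathbb E_i$ and $\mathbb E_{i+1}$ agree on functions of $W^*$. Since $2\beta_X>1>\beta_Z$, it follows that
$$H_{k,i}-H_{k,i+1}-c_i\eta_{t-i}H_{k+1,i+1}\preceq i^{-\beta_Z}.\tag{9}$$

Define $U_{0,i}=1$ and
$$U_{l,i}=\sum_{i\le i_1<\dots<i_l}\ \prod_{m=1}^lc_{i_m}\eta_{t-i_m},\qquad R_{k,i}=H_{k,i}-\sum_{l=0}^{p-k}\nu_{k+l,b}\,U_{l,i},\quad 0\le k\le p+1.$$
The last sum is empty for $k=p+1$. Since $U_{l,i}-U_{l,i+1}=c_i\eta_{t-i}U_{l-1,i+1}$, relation (9) yields
$$R_{k,i}-R_{k,i+1}-c_i\eta_{t-i}R_{k+1,i+1}\preceq i^{-\beta_Z},\qquad k\le p.$$

We claim that $R_{k,i}\preceq i^{-h_Z}+i^{-(p+1-k)h_X}$. For $k=p+1$ this follows from the bound on the derivatives of $H$. If it holds for $k+1$, then, because $\beta_X+h_Z>\beta_Z$,
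$$R_{k,i}-R_{k,i+1}\preceq i^{-\beta_Z}+i^{-\beta_X-(p-k)h_X}.\tag{10}$$
For $k\le p$, the reversed martingale $R_{k,i}=\mathbb E_iR_{k,1}$ tends to its mean, which is zero. Summing its increments by (6) proves the claim for $k$.

Write $U_t^{(l)}=U_{l,0}$, so that $U_t^{(1)}=X_t$, and put $R_t=H(W_t)-\sum_{l=0}^p\nu_{l,b}U_t^{(l)}$. Then $\mathbb ER_t=0$ and $\mathcal P_tR_t\preceq1$. For $i\ge1$ we have $\mathcal P_{t-i}R_t=R_{0,i}-R_{0,i+1}\preceq i^{-\beta_Z}$, by (10) and $ph_X\ge1/2$. Hence (6) gives
$$d_j(R)\preceq\frac1n\Big\{\sum_{m\le n}\Big(\sum_{t=\max(1,m)}^n(t-m+1)^{-\beta_Z}\Big)^2\Big\}^{1/2}\le C\delta_Z.\tag{11}$$
Here the inner sum is at most $Cn^{1-\beta_Z}$ for $m>-n$, and at most $n|m|^{-\beta_Z}$ otherwise.

Finally, $d_j(U^{(l)})$ is a linear combination of products $\eta_{k_1}\cdots\eta_{k_l}$ with $k_1>\dots>k_l$. The coefficients are $n^{-1}\sum_te^{\mathrm it\omega_j}c_{t-k_1}\cdots c_{t-k_l}$, where $c_i=0$ for $i<0$. Their squared moduli, summed over all $l$-tuples, give $m_{j,l}$. Applying (6) $l$ times, we obtain
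$$d_j(U^{(l)})\preceq m_{j,l}^{1/2},\qquad 1\le l\le p.\tag{12}$$
The proposition follows from (8), (11) and (12). ♢

The size of $\hat D$ is described by
$$D=\max_{1\le j<n}w_jm_{j,1}^{1/2}>0.$$
Put $\gamma=h_X/(1+h_X)<1/3$, so that $\tau_n=(\delta_Z/n)^\gamma$. Part (ii) of the next lemma shows that a small $D$ forces a small sample mean. Part (iii) shows that when $D$ is large, the linear term in Proposition 1 dominates the terms of higher order.

**Lemma 1.** *Assume $\mathcal A_3$. The following hold for large $n$ and $2\le l\le p$.*

*(i) For all $j$, $m_{j,1}\le C\delta_X^2$ and $m_{j,l}\le C(\delta_X^4+\delta_Z^2)$. Under $\mathcal A_4$, also $D\ge\delta_X/C$.*

*(ii) $m_{0,1}^{1/2}\le C(D/n)^\gamma$.*

*(iii) If $nD^2\ge1$, then $m_{j,l}^{1/2}\le C\ell_nD\,(nD^2)^{-h_X}$ for $1\le j<n$.*

**Proof of Lemma 1.** Write $h=h_X$.

(i) We have $|r(k)|\le C(1+|k|)^{-2h}$. This gives $m_{j,1}\le Cn^{-2h}$ and $m_{j,l}\le C(n^{-4h}+n^{-1}\log n)$, which proves the upper bounds.

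For $1\le k\le n$, the coefficient of $\eta_k$ in $d_1(X)$ has modulus $n^{-1}|\sum_{i=0}^{n-k}c_ie^{\mathrm ii\omega_1}|$. If $n/12\le n-k\le n/6$, then $\cos(i\omega_1)\ge1/2$ throughout this sum. Under $\mathcal A_4$ the modulus is then at least $n^{-\beta_X}/C$. Thus $D^2\ge m_{1,1}\ge\delta_X^2/C$.

(ii) On the circle $(-\pi,\pi]$ put
$$\mu(d\omega)=\Big|\sum_kc_ke^{\mathrm ik\omega}\Big|^2\frac{d\omega}{2\pi},\qquad \Phi(\omega)=\Big|\frac1n\sum_{t=1}^ne^{\mathrm it\omega}\Big|^2=\frac{\sin^2(n\omega/2)}{n^2\sin^2(\omega/2)}.$$
Then $m_{j,l}=\int\Phi(\omega-\omega_j)\,\mu^{\star l}(d\omega)$ for every $l\ge1$.

For $M\ge1$ we have $(\sum_{k<M}|c_k|)^2\le CM^{1-2h}$ and $\sum_{k\ge M}c_k^2\le CM^{-2h}$. By Parseval's identity, $\mu$ is therefore a sum $\mu'+\mu''$ of nonnegative measures such that
$$\mu'\text{ has density at most }CM^{1-2h},\qquad \mu''\text{ has mass at most }CM^{-2h}.\tag{13}$$
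In particular, $\mu([-1/M,1/M])\le CM^{-2h}$.

The numerators of $\Phi(\omega)$ and $\Phi(\omega-\omega_1)$ are equal, and $|\sin((\omega-\omega_1)/2)|\le|\sin(\omega/2)|+\pi/n$. So $\Phi(\omega)\le(1+\pi^2M/n)^2\,\Phi(\omega-\omega_1)$ for $1/M\le|\omega|\le\pi$. It follows that
$$m_{0,1}\le CM^{-2h}+C(1+M/n)^2D^2.$$
Take $M=(n/D)^{1/(1+h)}$. By (i), $M\ge n/C$. Moreover $MD/n=M^{-h}=(D/n)^\gamma$, which proves (ii).

(iii) Let $I_k$ be the arc of length $2\pi/n$ centered at $\omega_k$. On $I_0$ we have $\Phi(\omega)\ge4/\pi^2$ and $\Phi(\omega-\omega_1)\ge(n\omega)^2/C$. Hence
$$\mu(I_k)\le C\ell_n^2D^2\quad(1\le k<n),\qquad \int_{I_0}(n\omega)^2\,\mu(d\omega)\le CD^2.\tag{14}$$

Use (13) with $M=nD^2$. Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu''$ to $I_0$ and to its complement. Since $\Phi(\omega)\le\min\{1,\pi^2/(n\omega)^2\}$ for $|\omega|\le\pi$, we have $\sum_k\sup_{I_k}\Phi(\cdot-\theta)\le C$ for every $\theta$. Therefore, uniformly in $\theta$,
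$$\int\Phi(\omega-\theta)\,\mu'(d\omega)\le\frac{CM^{1-2h}}n=CD^2M^{-2h},\qquad \int\Phi(\omega-\theta)\,\mu_1(d\omega)\le C\ell_n^2D^2.$$

Now expand $(\mu'+\mu_0+\mu_1)^{\star l}$. A term containing $\mu'$ contributes at most $CD^2M^{-2h}$ to $m_{j,l}$. A term containing $\mu_1$ but not $\mu'$ has another factor of mass at most $CM^{-2h}$, so it contributes at most $C\ell_n^2D^2M^{-2h}$.

Only $\mu_0^{\star l}$ remains. For $j\ne0$ we have $\sum_te^{-\mathrm it\omega_j}=0$, and so $\Phi(\omega-\omega_j)\le(n\omega)^2$ for all real $\omega$. By the Cauchy–Schwarz inequality and (14), this term contributes at most
$$l^2\mu_0(I_0)^{l-1}\int(n\omega)^2\mu_0(d\omega)\le CD^2M^{-2h}.\qquad ♢$$

Put $Q=\max_{1\le j<n}\sum_{l=2}^pm_{j,l}^{1/2}$.

**Lemma 2.** *For $\phi\in\{F,1\}$, uniformly over the models in $\mathcal M$ with $D\ge\delta_Z$,*
$$\hat\nu_1-\nu_1(x)=O_P\Big((nD^2)^{-s/(2s+1)}+\frac{\delta_Z+Q}D\Big).$$

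**Proof of Lemma 2.** Suppose that $B_j\preceq u$ for $1\le j<n$. Taking $q=\log n$ gives $\|\max_j|B_j|\|\le C(\log n)^Cu\le C\ell_nu$. Hence
$$\big\|\max_jw_j|B_j|\big\|\le Cu.\tag{15}$$
In particular $\|\hat D\|\le C\delta_X$, by (12) and Lemma 1(i).

Let $j$ attain the maximum defining $D$. The real or the imaginary part of $d_j(X)$ is a linear form in the $\eta_k$ whose squared coefficients sum to at least $m_{j,1}/2$. The density of $\eta_0$ is at most $L$. Apply the density bound stated above to a finite subsum carrying half of the variance, and note that the remaining sum is independent of it. This gives $\mathbb P(\hat D<\kappa D)\le C\kappa$ for every $\kappa>0$.

It therefore suffices to fix $\kappa$ and work on the event $\kappa D\le\hat D\le1$. On this event, for large $n$, we have $n\hat D^2\ge1$. So $\hat b\in[b_n/2,1]$, and $\hat b$ is within a factor $2$ of $(n\hat D^2)^{-1/(2s+1)}$.

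Put $b_*=(nD^2)^{-1/(2s+1)}$ and
$$B=\max_b\ \frac{\max_{1\le j<n}w_j|\Delta_{j,b}|}{(1+|\log(b/b_*)|)\,\{(nb)^{-1/2}+\delta_Z+Q\}},$$
where $b$ runs over the powers of $1/2$ in $[b_n/2,1]$. By Proposition 1 and (15),
$$\|B\|^2\le C\sum_b(1+|\log(b/b_*)|)^{-2}\le C.$$

Projection on $[-2L^3,2L^3]$ does not increase the distance to $\nu_1(x)$. Using (3) and $w_J|d_J(X)|=\hat D$, we get
$$|\hat\nu_1-\nu_1(x)|\le C\hat b^s+B\,(1+|\log(\hat b/b_*)|)\,\frac{(n\hat b)^{-1/2}+\delta_Z+Q}{\hat D}.$$
With $\theta=\hat D/D$, the right side is at most
$$C(1+B)(1+|\log\theta|)\Big\{\theta^{-2s/(2s+1)}(nD^2)^{-s/(2s+1)}+\theta^{-1}\frac{\delta_Z+Q}D\Big\}.$$
The factors involving $\theta$ are bounded on $[\kappa,\infty)$, which proves the lemma. ♢

**Proof of the upper bounds in Theorems 1 and 2.** Since $f(x)\ge1/L$ and $|g(x)|\le C$, it suffices to prove the rates for $\tilde\nu-\nu_0(x)$ with $\phi=F$ and $\phi=1$. By Proposition 1, (3) and Lemma 1(i),
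$$\tilde\nu-\nu_0(x)=E_n+O_P(\delta_0+\delta_Z+\delta_X^2),\qquad E_n=(\nu_1(x)-\hat\nu_1)\,d_0(X).$$
Note that $\delta_X^2\le\tau_n$ and $|\nu_1(x)-\hat\nu_1|\le C$. If $\beta_Z\le\beta_X$, then $E_n=O_P(\delta_X)=O_P(\delta_Z)$, and both bounds follow. So let $\beta_X<\beta_Z$.

On $\mathcal M$, Lemma 1(ii) gives $d_0(X)=O_P((D/n)^\gamma)$. If $D<\delta_Z$, this already shows that $E_n=O_P(\tau_n)$. If $D\ge\delta_Z$, put $\theta=\delta_Z/D\le1$. The quantity $n\delta_Z^2$ is a positive power of $n$. Hence $(nD^2)^{-s/(2s+1)}\le\theta^{2/3}$ and, by Lemma 1(iii),
$$Q/D\le C\ell_n(n\delta_Z^2)^{-h_X}\theta^{2h_X}\le C\theta^{2h_X}.$$
Since $\gamma<\min\{2/3,2h_X\}$, Lemma 2 gives $\hat\nu_1-\nu_1(x)=O_P(\theta^\gamma)$. Therefore
$$E_n=O_P\big((\delta_Z/D)^\gamma(D/n)^\gamma\big)=O_P(\tau_n).$$

On $\mathcal M_0$, Lemma 1(i) gives $D\asymp\delta_X$ and $Q\le C(\delta_X^2+\delta_Z)$. In particular, $D\ge\delta_Z$ for large $n$. By Lemma 2 and $d_0(X)=O_P(\delta_X)$,
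$$E_n=O_P\big(\delta_X^{1/(2s+1)}\delta_0+\delta_Z+\delta_X^2\big).\qquad ♢$$

We turn to the lower bounds. For a sequence $c$, let $\mathbf T(c)$ be the lower triangular matrix $(c_{t-u})_{t,u=1}^n$. Products of these matrices correspond to products of power series, and $\|\mathbf T(c)\|_{\rm op}\le\sum|c_i|$. Put $\mathbf A=\mathbf T(a^\circ)$ and $\mathbf C=\mathbf T(c^\circ)$. For a constant vector, part (ii) below gives the order of the information about a mean found by Adenstedt (1974).

**Lemma 3.** *(i) $\|\mathbf A^{-1}\|_{\rm op}\le2$, and $\|\mathbf C^{-1}\mathbf T(e^N)\|_{\rm op}\le C$ for all $N$.*

*(ii) If a random vector $U=(U_1,\dots,U_n)$ satisfies $\|U_1\|\le\delta$ and $\|U_t-U_{t-1}\|\le\delta/n$ for $2\le t\le n$, then*
$$\mathbb E|\mathbf A^{-1}U|\le C\delta/\delta_Z,\qquad \mathbb E|\mathbf C^{-1}U|\le C\delta/\delta_X.$$

**Proof of Lemma 3.** Let $\beta$ be $\beta_Z$ or $\beta_X$. The inverse matrix corresponds to $(1-z)^{1-\beta}=1-\sum_{k\ge1}\pi_kz^k$, where $0\le\pi_k\le Ck^{\beta-2}$ and $\sum\pi_k=1$. This gives the first bound in (i). With $\beta=\beta_X$, the second norm is at most
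$$\sum_k\pi_k\sum_i|e_i^N-e_{i-k}^N|\le C\sum_kk^{\beta-2}N^{1-\beta}\min(k/N,1)\le C.$$

For (ii), write $(1-z)^{1-\beta}=(1-z)^{-\beta}(1-z)$. The coefficients of $(1-z)^{-\beta}$ are $O((k+1)^{\beta-1})$. So the $t$th coordinate of the transformed vector has $\mathcal L^2$-norm at most $C\delta(t^{\beta-1}+t^\beta/n)\le C\delta t^{\beta-1}$. The squares sum to at most $C\delta^2n^{2\beta-1}$. ♢

**Lemma 4.** *Consider the Gaussian models of Section 3.1, and measure distances between laws in total variation.*

*(i) Adding a deterministic vector $U$ to $(V_1,\dots,V_n)$ changes its law by at most $|\mathbf A^{-1}U|$.*

*(ii) Adding an $\mathcal F_0$-measurable vector $U$ to $(X_1,\dots,X_n)$ changes the law of $(Z_t,X_t)_{t=1}^n$ by at most $\mathbb E|\mathbf T(c)^{-1}U|$.*

**Proof of Lemma 4.** Shifting a standard normal vector by $u$ changes its law by at most $|u|/2$. Condition on the innovations with indices $i\le0$. In (i), the addition amounts to shifting $(\zeta_1,\dots,\zeta_n)$ by $\mathbf A^{-1}U$. In (ii), it amounts to shifting $(\eta_1,\dots,\eta_n)$ by $u=\mathbf T(c)^{-1}U$ and $(\zeta_1,\dots,\zeta_n)$ by $-\rho u$. Averaging over the conditioning variables gives both bounds. ♢

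We also use the two-point inequality (see Tsybakov (2009, Chapter 2)). Suppose that the values of $g(x)$ in two models differ by at least $2u$, and that the laws of the data are at distance at most $1/2$. Then, for any estimator, the two probabilities of an error of at least $u$ sum to at least $1/2$.

**Proof of the lower bound in Theorem 1.** It suffices to prove (2) for each of the three terms separately.

In Example 1, condition on $(\eta_i)$ and use Lemma 4(i). The law of the data is within $\mathbb E|\mathbf A^{-1}(g(X_t))_{t=1}^n|$ of the law for $g=0$. For $g=\kappa\delta_Z$ this is at most $C\kappa$, by Lemma 3(ii). For the third choice of $g$ it is at most $2(n\mathbb Eg(X_1)^2)^{1/2}\le C\kappa(nb_n^{2s+1})^{1/2}=C\kappa$. With $\kappa$ small, the two-point inequality proves (2) for $\delta_Z$ and $\delta_0$.

If $\beta_Z\le\beta_X$, then $\tau_n\le\delta_Z$ and the proof is complete. Otherwise consider Example 2. Fix an estimator and put $u=\kappa^2\tau_n$. For every real $\alpha$ define the random variable
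$$p_\rho(\alpha)=\mathbb P_{\alpha,\rho}\big(|g_n^*-\alpha|\ge u\ \big|\ (\eta_i)_{i\in\mathbb Z}\big).$$
Given $(\eta_i)$, the sequences $(X_t)$ and $(S_t)$ are fixed and do not depend on $(\alpha,\rho)$. By (5) and Lemma 4(i), the conditional laws of the data under $(\alpha,0)$ and $(\alpha+S_1,1)$ are at distance at most
$$\Lambda=\big|\mathbf A^{-1}(S_t-S_1)_{t=1}^n\big|.$$
By (4) and the choice of $N$, $\|S_t-S_{t-1}\|\le C\kappa\delta_Z/n$. So $\mathbb E\Lambda\le C\kappa$, by Lemma 3(ii).

When $|S_1|\ge2u$, the events $\{|g_n^*-\alpha|<u\}$ and $\{|g_n^*-\alpha-S_1|<u\}$ are disjoint. Hence
$$p_0(\alpha)+p_1(\alpha+S_1)\ge\mathbf 1_{\{|S_1|\ge2u\}}-\Lambda.$$
Since $0\le p_1\le1$, we have $\int_0^1p_1(\alpha+S_1)\,d\alpha\le\int_0^1p_1(\alpha)\,d\alpha+|S_1|$. The variable $S_1$ is normal with standard deviation of order $\kappa\tau_n$, so $\mathbb P(|S_1|<2u)\le C\kappa$. Integrating in $\alpha$ and taking expectations gives
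$$\int_0^1\{\mathbb Ep_0(\alpha)+\mathbb Ep_1(\alpha)\}\,d\alpha\ge1-C\kappa>\tfrac12$$
for small $\kappa$. Thus $\mathbb P_{\alpha,\rho}(|g_n^*-\alpha|\ge u)\ge1/4$ for some $\alpha\in[0,1]$ and $\rho\in\{0,1\}$. By (5), $|g(x)-\alpha|\le u/2$ for large $n$. This proves (2) for $\tau_n$.

Within each of Examples 1 and 2, the coefficients and the law of $\eta_0$ are fixed. This gives the last assertion of the theorem. ♢

**Proof of the lower bounds in Theorem 2.** Example 1 lies in $\mathcal M_0$, so only the term $\delta_X^2$ with $\beta_X<\beta_Z$ remains. In Example 3, compare two members $c$ and $c+\theta e^n$ of $\mathcal E$, where $0<\theta\le\kappa$.

For small $\kappa$, Lemma 3(i) gives $\|\mathbf C^{-1}\mathbf T(c-c^\circ)\|_{\rm op}\le1/2$. Hence $|\mathbf T(c)^{-1}U|\le2|\mathbf C^{-1}U|$ for every vector $U$. The predictors in the two models differ by $\theta S_t^n$, which is $\mathcal F_0$-measurable for $t\le n$. By (4) and Lemmas 3(ii) and 4(ii), the two laws of $(Z_t,X_t)_{t=1}^n$ are at distance at most $C\kappa\le1/2$. The function $F$ is common to both models, so including $(Y_t)$ in the data does not increase this distance.

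Put $\Gamma=\sum a_i^\circ c_i$ and $v=\sum c_i^2$. Both lie in $[1,C]$ for $c\in\mathcal E$. Gaussian conditioning gives
$$g(x)=x\Gamma/v\quad\text{if }x\ne0,\qquad g(0)=\exp\{(\Gamma^2/v-\operatorname{Var}Z_t)/2\}\quad\text{if }x=0.$$
In either case, on $[1,C]^2$ the derivative in $\Gamma$ is bounded and the derivative in $v$ is bounded away from zero. By (4), adding $\theta e^n$ increases $v$ by at least $\theta\delta_X^2/C$ and changes $\Gamma$ by at most $C\theta\delta_X\delta_Z$.

Since $\delta_Z=o(\delta_X)$, there are $n_0$ and $C_1$, independent of $c$ and $\theta$, such that the two values of $g(x)$ differ by at least $\theta\delta_X^2/C_1$ for $n\ge n_0$. Taking $c=c^\circ$ and $\theta=\kappa$ proves the lower bound in (a).

For (b), choose $n_0\le n_1<n_2<\cdots$ such that $2u_{n_k}\le\kappa2^{-k}n_k^{-2h_X}/C_1$. For $\sigma\in\{0,1\}^{\mathbb N}$ put
$$c^\sigma=c^\circ+\kappa\sum_{k\ge1}\sigma_k2^{-k}e^{n_k}\in\mathcal E.$$
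Let $q_k(\sigma)$ be the probability in this model that $|g_{n_k}^*-g(x)|\ge u_{n_k}$. Take the $\sigma_k$ to be independent fair coin flips. The two-point inequality, applied to sequences that differ only in $\sigma_k$, gives $\mathbb E_\sigma q_k(\sigma)\ge1/4$ for all $k$. By Fatou's lemma applied to $1-q_k$, we get $\mathbb E_\sigma\limsup_kq_k(\sigma)\ge1/4$. So some $\sigma$ has the required property. ♢

**Proof of Proposition 2.** (a) Under independence, $g(y)=\mathbb EF(Z_t,y)$. For $\phi=F-g(x)$ we then have $\nu_l(y)=(-1)^l(g(y)-g(x))f^{(l)}(y)$. By (3), $\nu_{l,b_n}=O(\delta_0)$ for all $l\le p$. Proposition 1 shows that the numerator of $\hat g_n-g(x)$ is $O_P(\delta_0+\delta_Z)$. With $\phi=1$, it shows that the denominator is $f(x)+o_P(1)$. Example 1 supplies the lower bound.

(b) The estimate $\hat g_n$ is equivariant under translation of the predictors. The upper bound follows from (3), Lemma 1(i) and Proposition 1 at the point $x-\vartheta$, whose constants do not depend on that point.

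For the lower bound, Example 1 again gives $\delta_0$ and $\delta_Z$. Next take $\rho=1$, $c=c^\circ$, $F(z,y)=z$ and $\vartheta\in\{0,\kappa\delta_X\}$. Then $g(x)=(x-\vartheta)\Gamma/v$. By Lemmas 3(ii) and 4(ii), the two laws of the data are at distance at most $C\kappa$. The two-point inequality proves (2) for $\delta_X$. ♢
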